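\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\textsf{On the fluctuations of minibatch stochastic gradient descent: a fourth-root law}}
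\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Tung showed that Stochastic Gradient Descent (SGD) can escape to infinity on a finite sum of smooth convex functions that are bounded below. In this paper, we ask how far apart two independent runs can then be. For a constant stepsize, the classical estimate allows a distance of order $k^{1/2}$ after $k$ steps, as for a random walk. We prove that the distance is always $O(k^{1/4})$, with no assumption of coercivity, curvature, or existence of minimizers. More generally, for deterministic stepsizes $\gamma_j$ with $\sup_j\gamma_j<2/L$, where $L$ is the smoothness constant, the variance of the $k$th iterate is at most a constant multiple of the square root of $\sum_{j<k}\gamma_j^2$. We also show that this order is optimal for every schedule that is not square summable, already in the plane.
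\end{abstract}

\section{Introduction}
Throughout, $X$ is a Euclidean space of dimension $d\geq1$, and $f_1,\dots,f_N:X\to\R$ are convex, $L$-smooth, and bounded below, where $L>0$. We consider the problem
\begin{equation*}
 \min_{x\in X}f(x):=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation*}
which need not have a solution. Fix $b\in\{1,\dots,N\}$, let $\cB$ be the family of all $b$-element subsets of $\{1,\dots,N\}$, and set $f_B:=\frac1b\sum_{i\in B}f_i$ for $B\in\cB$. Starting from a fixed $x_0\in X$, minibatch \emph{Stochastic Gradient Descent} generates
\begin{equation}
 x_{k+1}:=x_k-\gamma_k\nabla f_{B_k}(x_k),\tag{SGD}\label{SGD}
\end{equation}
where $B_0,B_1,\dots$ are independent and uniformly distributed on $\cB$. We fix a lower bound $\underline{\mu_B}$ of each $f_B$ and write
\begin{equation*}
 \ell_B:=f_B-\underline{\mu_B}\geq0,\qquad h:=\max_{B\in\cB}\ell_B,\qquad D:=h(x_0),\qquad \Gamma_k:=\sum_{j=0}^{k-1}\gamma_j^2.
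\end{equation*}
The stepsizes $\gamma_k>0$ are either prescribed in advance or given by the \emph{Decreasing Stochastic Polyak's Stepsize} of Orvieto, Lacoste-Julien, and Loizou \cite{OLL},
\begin{equation}
 \gamma_k:=\lambda_k\min\left\{\frac{\ell_{B_k}(x_k)}{\norm{\nabla f_{B_k}(x_k)}^2},\frac{\gamma_{k-1}}{\lambda_{k-1}}\right\}.\tag{DecSPS}\label{DecSPS}
\end{equation}
Here $(\lambda_k)_{k\in\N}$ is positive and nonincreasing, $\lambda_{-1}:=\lambda_0$, $\gamma_{-1}>0$, and the first quotient is read as $+\infty$ when the gradient vanishes.

In \cite{BT}, Bauschke and Tung examined when the iterates are bounded. Their results include the following:

\begin{fact}[{\cite[Theorem 3.4, Corollaries 3.9 and 3.10]{BT}}]\leavevmode
\begin{enumerate}[\rm(i),nosep]
 \item Suppose that some $f_B$ has no minimizer, and use \eqref{DecSPS} with $\lambda_0\leq1$, $\lambda_k\to0$, and $\sum_k\lambda_k=\infty$. Then $\norm{x_k}\to\infty$ for some choice of the batches.
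 \item Suppose that every $f_B$ is coercive, and that either $\sup_k\gamma_k<1/L$ or \eqref{DecSPS} is used with $\lambda_0<2$. Then $(x_k)_{k\in\N}$ is bounded.
\end{enumerate}
\end{fact}

They also observed that the iterates can be unbounded even though every $f_B$ has a minimizer. The escape can be fast: with a constant stepsize, gradient descent on a function equal to $x^{-\varepsilon}$ on $[1,\infty)$ produces iterates of order $k^{1/(2+\varepsilon)}$. This suggests a question. \emph{When boundedness is lost, do different runs escape together, or do they scatter?} We measure the scatter by
\begin{equation*}
 \Var(x_k):=\E\norm{x_k-\E x_k}^2,
\end{equation*}
which is half the expected squared distance between two independent runs. The following estimate is classical. It holds because a nonexpansive map, such as $\Id-\gamma_j\nabla f$, does not increase the variance.

\begin{fact}\label{f:classical}
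If the stepsizes are deterministic and lie in $(0,2/L]$, then
\begin{equation*}
 \Var(x_k)\leq\sum_{j=0}^{k-1}\gamma_j^2\,\E\norm{\nabla f_{B_j}(x_j)-\nabla f(x_j)}^2.
\end{equation*}
\end{fact}

\begin{remark}
When the gradient noise stays of constant size, this bound has order $\Gamma_k$. Ahn et al.\ \cite[Theorem 1]{Ahn} determined the minimax squared distance between two $\varepsilon$-accurate runs for smooth convex objectives and a general oracle of variance $\sigma^2$. It has order $\sigma^2/(k\varepsilon^2)$, which equals $\sigma^2\Gamma_k$ for the stepsize $1/(k\varepsilon)$. The improvements that we know of require additional structure, such as strong convexity \cite{DDB}, coercivity \cite{BT}, or polyhedrality \cite{BT2}.
\end{remark}

We show that, for a finite sum, the lower bounds on the $f_i$ are already enough to replace $\Gamma_k$ by $\sqrt{\Gamma_k}$. Our results are as follows:
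\begin{itemize}
 \item For all deterministic stepsizes with $\sup_k\gamma_k<2/L$, we prove that
 \begin{equation*}
  \Var(x_k)\leq CD\sqrt{\Gamma_k},
 \end{equation*}
 together with matching bounds for all moments (see Theorem~\ref{t:main}). The constant $C$ depends only on $d$, $N$, $b$, and $L\sup_k\gamma_k$. For small nonincreasing stepsizes, we give an explicit constant of order $\sqrt d\,N/b$ (see Proposition~\ref{p:small}).
 \item As a step in the proof, we show that the losses $h(x_k)$ are bounded in every moment, uniformly in $k$, even when the iterates are unbounded. This also holds for \eqref{DecSPS} (see Theorem~\ref{t:loss}).
 \item We prove that the order $\sqrt{\Gamma_k}$ cannot be lowered for any schedule with $\Gamma_k\to\infty$, even if the constant may depend on the problem (see Theorem~\ref{t:sharp}).
\end{itemize}

Section~\ref{s:prelim} collects auxiliary results. In Section~\ref{s:conc}, we bound the fluctuations in terms of the losses along the run, and in Section~\ref{s:loss} we bound those losses. The two bounds are combined in Section~\ref{s:law}. Section~\ref{s:sharp} deals with sharpness, and Section~\ref{s:disc} with the limits of our assumptions.

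For background in convex analysis and in concentration of measure, we refer to \cite{BC,Beck} and \cite{BLM}, respectively. For a real random variable $Z$, we write $\norm{Z}_p:=(\E|Z|^p)^{1/p}$. Each $x_k$ takes finitely many values, so all its moments are finite.

\section{Preliminary results}\label{s:prelim}
This section contains standard facts on smooth convex functions and on couplings, followed by two elementary lemmas.

\begin{fact}[{see \cite[Lemma 5.7 and Theorem 5.8]{Beck} and \cite{BC}}]\label{f:smooth}
Let $g:X\to\R$ be convex and $L$-smooth. Then $\Id-\eta\nabla g$ is nonexpansive for $0\leq\eta\leq2/L$, and
\begin{equation*}
 (\forall x,y\in X)\quad\frac1{2L}\norm{\nabla g(y)-\nabla g(x)}^2\leq g(y)-g(x)-\innp{\nabla g(x),y-x}\leq\frac L2\norm{y-x}^2.
\end{equation*}
\end{fact}

\begin{remark}
Suppose in addition that $g\geq0$. The upper estimate with $y=x-\nabla g(x)/L$ gives
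\begin{equation}
 \norm{\nabla g(x)}^2\leq2Lg(x).\label{e:self}
\end{equation}
Inserting this in the upper estimate for general $y$, we get
\begin{equation}
 \sqrt{g(y)}\leq\sqrt{g(x)}+\sqrt{L/2}\,\norm{y-x}.\label{e:root}
\end{equation}
Both inequalities apply to every $\ell_B$. In particular,
\begin{equation}
 (\forall x,y\in X)\quad h(y)\leq2h(x)+L\norm{y-x}^2.\label{e:h}
\end{equation}
\end{remark}

\begin{fact}[Marton's coupling \cite{Marton}]\label{f:marton}
Let $A$ be a nonempty subset of $\cB^k$, and let $\PP(A)$ be its uniform probability. There exist random pairs $(B_j,B_j')_{j<k}$ such that $(B_j)_{j<k}$ is uniform on $\cB^k$, $(B_j')_{j<k}$ is uniform on $A$, and the variables $\tau_j:=\PP\big(B_j\neq B_j'\mid(B_i,B_i')_{i<j}\big)$ satisfy
\begin{equation*}
 \sum_{j=0}^{k-1}\E\tau_j^2\leq\frac12\ln\frac1{\PP(A)}.
\end{equation*}
\end{fact}

\begin{proof}
We recall the argument. Given the earlier pairs, let $q_j$ be the conditional law of the $j$th entry of a uniform element of $A$ whose earlier entries are $B_0',\dots,B_{j-1}'$. Draw $(B_j,B_j')$ from a maximal coupling of the uniform law on $\cB$ and $q_j$. Then $\tau_j$ is the total variation distance between these two laws. By Pinsker's inequality, $2\tau_j^2$ is at most the relative entropy of $q_j$ with respect to the uniform law. By the chain rule, the expected relative entropies add up to $\ln(1/\PP(A))$.
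\end{proof}

\begin{lemma}\label{l:geom}
Let $y_1,\dots,y_m$ be nonzero vectors in $X$ such that
\begin{align}
 2\innp{y_i,y_n}&\leq\norm{y_n}^2+\tfrac14\norm{y_i}\norm{y_n}&&\text{whenever }i<n,\label{e:g1}\\
 \norm{y_r-y_i}^2&\leq2\norm{y_n-y_i}^2&&\text{whenever }i<n<r.\label{e:g2}
\end{align}
Then $m\leq3\cdot9^d$.
\end{lemma}

\begin{proof}
Set $\rho_i:=\norm{y_i}$. By the usual volume argument, the unit sphere is covered by at most $9^d$ balls of radius $1/4$. If $m>3\cdot9^d$, then one of these balls contains four of the vectors $y_i/\rho_i$. Relabel their indices as $1,2,3,4$, keeping the order. For $1\leq i<n\leq4$, we have $\innp{y_i,y_n}\geq\frac78\rho_i\rho_n$, so \eqref{e:g1} yields $\rho_n\geq\frac32\rho_i$. Hence
$\norm{y_2-y_1}^2\leq\rho_2^2+\rho_1^2-\frac74\rho_1\rho_2\leq\rho_2^2$.
Now \eqref{e:g2} gives
\begin{equation*}
 \tfrac94\rho_2\leq\rho_4\leq\rho_1+\norm{y_4-y_1}\leq\big(\tfrac23+\sqrt2\big)\rho_2,
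\end{equation*}
which is impossible because $\frac23+\sqrt2<\frac94$.
\end{proof}

\begin{lemma}\label{l:walk}
Let $\zeta_1,\dots,\zeta_n$ be independent symmetric random variables with $\sum_j\E\zeta_j^2=\sigma^2$ and $|\zeta_j|\leq\sigma$, where $\sigma>0$. Then their partial sums $S_j$ satisfy
\begin{equation*}
 \PP\Big(\max_{j\leq n}|S_j|\leq4\sigma\ \text{ and }\ |S_n|\geq\sigma/2\Big)\geq\frac1{16}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $\E S_n^4\leq3\sigma^4+\sum_j\E\zeta_j^4\leq4\sigma^4$. Thus $\PP(|S_n|\geq\sigma/2)\geq9/64$ by the Paley--Zygmund inequality. Kolmogorov's maximal inequality gives $\PP(\max_j|S_j|>4\sigma)\leq4/64$.
\end{proof}

\section{Main results}
From now on, $(x_k)_{k\in\N}$ is generated by \eqref{SGD}. We distinguish two stepsize rules:
\begin{enumerate}[label=\rm(S\arabic*)]
 \item The stepsizes are deterministic, and $0<\gamma_k\leq\gamma<2/L$ for all $k\in\N$.\label{S1}
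 \item The stepsizes are given by \eqref{DecSPS} with $\lambda_0<2$. In this case we set $\gamma:=\gamma_{-1}$.\label{S2}
\end{enumerate}

\subsection{Concentration of the iterates}\label{s:conc}
As in the stability analysis of Hardt, Recht, and Singer \cite{HRS}, we compare two runs and use nonexpansiveness at the steps where their batches agree. At the other steps, the usual estimate bounds the increase of the distance by the size of the gradients, or, through \eqref{e:self}, by the square roots of the losses \cite{LY}. We bound the increase of the \emph{squared} distance instead. The resulting bound does not depend on how far apart the runs already are.

\begin{lemma}\label{l:holder}
Suppose that \ref{S1} holds. Let $(x_j)_{j\leq k}$ and $(x_j')_{j\leq k}$ be generated from the same starting point by arbitrary batches $(B_j)_{j<k}$ and $(B_j')_{j<k}$. Then
\begin{equation*}
 \norm{x_k-x_k'}^2\leq8\sum_{j=0}^{k-1}\gamma_j\big(h(x_j)+h(x_j')\big)\one_{\{B_j\neq B_j'\}}.
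\end{equation*}
\end{lemma}

\begin{proof}
If $B_j=B_j'$, then step $j$ does not increase the distance, by Fact~\ref{f:smooth}. Otherwise, set $g:=\nabla f_{B_j}(x_j)$ and $g':=\nabla f_{B_j'}(x_j')$. Convexity, \eqref{e:self}, and $\gamma_jL\leq2$ give
\begin{align*}
 &\norm{x_{j+1}-x_{j+1}'}^2-\norm{x_j-x_j'}^2\\
 &\quad=2\gamma_j\innp{g,x_j'-x_j}+2\gamma_j\innp{g',x_j-x_j'}+\gamma_j^2\norm{g-g'}^2\\
 &\quad\leq2\gamma_j\big(\ell_{B_j}(x_j')-\ell_{B_j}(x_j)\big)+2\gamma_j\big(\ell_{B_j'}(x_j)-\ell_{B_j'}(x_j')\big)+8\gamma_j\big(\ell_{B_j}(x_j)+\ell_{B_j'}(x_j')\big)\\
 &\quad\leq8\gamma_j\big(h(x_j)+h(x_j')\big).
\end{align*}
Summing over $j$ proves the claim.
\end{proof}

Thus, for a constant stepsize and bounded losses, $x_k$ is a $\frac12$-H\"older function of the batches with respect to the Hamming distance. Since concentration in the Hamming distance takes place at scale $\sqrt k$, this explains the exponent $\frac14$. To account for the size of the losses, set
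\begin{equation*}
 W_k:=\sum_{j=0}^{k-1}\gamma_j^2h(x_j)^2.
\end{equation*}

\begin{proposition}\label{p:conc}
Suppose that \ref{S1} holds, and let $k\geq1$.
\begin{enumerate}[\rm(i)]
 \item If $u\in X$ is a unit vector, $t>0$, $w>0$, and $w\geq\E W_k$, then
 \begin{equation*}
  \PP\big(\innp{u,x_k-\E x_k}\geq t\ \text{ and }\ W_k\leq w\big)\leq\exp\Big(-\frac{t^4}{128w}\Big).
 \end{equation*}
 \item $\Var(x_k)\leq27\sqrt{d\,\E W_k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A\subseteq\cB^k$ be nonempty, and drive two runs by the batches of Fact~\ref{f:marton}. The points $x_j$ and $x_j'$ are determined by the pairs drawn before step $j$. Hence Jensen's inequality, Lemma~\ref{l:holder}, and the Cauchy--Schwarz inequality yield
\begin{align}
 \norm{\E[x_k\mid A]-\E x_k}^2&\leq\E\norm{x_k-x_k'}^2\leq8\sum_{j=0}^{k-1}\E\big[\gamma_j\big(h(x_j)+h(x_j')\big)\tau_j\big]\notag\\
 &\leq8\Big(\sqrt{\E W_k}+\sqrt{\E[W_k\mid A]}\Big)\sqrt{\frac12\ln\frac1{\PP(A)}}.\label{e:transport}
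\end{align}

(i): Let $A$ be the event in question, which we may assume to be nonempty. Then \eqref{e:transport} gives $t^2\leq16\sqrt w\sqrt{\frac12\ln(1/\PP(A))}$, and this is the claim.

(ii): We may assume that $V:=\Var(x_k)>0$. Identify $X$ with $\R^d$, set $\delta:=\sqrt{V/d}$, and let $Y\in\mathbb{Z}^d$ be obtained by rounding each coordinate of $(x_k-\E x_k)/\delta$ to the nearest integer, with ties rounded up. Then
\begin{equation*}
 \norm{x_k-\E x_k-\delta Y}^2\leq V/4\quad\text{and}\quad\E\norm Y^2\leq\big(\sqrt d+\tfrac12\sqrt d\big)^2=\tfrac94d.
\end{equation*}
The first inequality implies $\E\norm{x_k-\E[x_k\mid Y]}^2\leq V/4$, and therefore
\begin{equation*}
 \tfrac34V\leq\E\norm{\E[x_k\mid Y]-\E x_k}^2.
\end{equation*}
Next, apply Gibbs' inequality to the law of $Y$ and the probability on $\mathbb{Z}^d$ proportional to $e^{-\norm y^2}$. This bounds the entropy of $Y$:
\begin{equation*}
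 \sum_y\PP(Y=y)\ln\frac1{\PP(Y=y)}\leq\E\norm Y^2+d\ln\sum_{n\in\mathbb{Z}}e^{-n^2}\leq\big(\tfrac94+\ln2\big)d\leq3d.
\end{equation*}
Finally, use \eqref{e:transport} with $A=\{Y=y\}$, average over $y$, and apply the Cauchy--Schwarz inequality. We obtain $\frac34V\leq16\sqrt{\E W_k}\sqrt{3d/2}$, which implies (ii).
\end{proof}

\subsection{Boundedness of the losses}\label{s:loss}
To use Proposition~\ref{p:conc}, we need higher moments of $h(x_k)$ that do not grow with $k$. Standard last-iterate estimates do not provide this. For a fixed stepsize, the bound on $\E f(x_k)$ in \cite[Theorem 3.1]{GCKP} grows with $k$. For Lipschitz objectives with bounded noise, the worst-case error itself grows, already in the plane \cite{BCCP2}.

We compare the last iterate with earlier ones, as in \cite{SZ}, and then use the finite dimension to limit the number of successive increases. Beretta, Cesari, Colomboni, and Paudice \cite{BCCP1,BCCP2} exploited the dimension for a similar purpose in the subgradient method. Here we count increases by a large factor, and we use that the batch with the largest loss is sampled with a fixed positive probability.

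\begin{lemma}\label{l:step}
Suppose that \ref{S1} or \ref{S2} holds. Then there exist $\theta\in(0,1)$, $a\in(0,1]$, and a deterministic sequence $(\eta_j)_{j\in\N}$ such that $a\eta_j\leq\gamma_j\leq\eta_j\leq\gamma$ and
\begin{equation}
 (\forall z\in X)\quad\norm{x_{j+1}-z}^2\leq\norm{x_j-z}^2-2\theta\gamma_j\ell_{B_j}(x_j)+\frac2\theta\gamma_jh(z)\label{e:step}
\end{equation}
for every $j\in\N$. The constants $\theta$ and $a$ depend only on $\gamma L$ and, under \ref{S2}, on $\lambda_0$.
\end{lemma}

\begin{proof}
Write $B:=B_j$, $g:=\nabla f_B(x_j)$, $\bar g:=\nabla f_B(z)$, and
\begin{equation*}
 I:=\frac{\norm{x_{j+1}-z}^2-\norm{x_j-z}^2}{\gamma_j}=-2\innp{g,x_j-z}+\gamma_j\norm g^2.
\end{equation*}

Under \ref{S1}, take $\eta_j:=\gamma_j$, $a:=1$, and $\theta:=1-\gamma L/2$. Then $\gamma_j\leq2(1-\theta)/L$. Young's inequality gives $\norm{g-\bar g}^2\geq(1-\theta)\norm g^2-(\theta^{-1}-1)\norm{\bar g}^2$. By Fact~\ref{f:smooth} and \eqref{e:self},
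\begin{align*}
 I&\leq-2\ell_B(x_j)+2\ell_B(z)-\frac1L\norm{g-\bar g}^2+\gamma_j\norm g^2\\
 &\leq-2\ell_B(x_j)+2\ell_B(z)+\frac{1-\theta}L\norm g^2+\frac{\theta^{-1}-1}L\norm{\bar g}^2
 \leq-2\theta\ell_B(x_j)+\frac2\theta\ell_B(z).
\end{align*}

Under \ref{S2}, we argue as in \cite[Proposition 3.7]{BT}. Since $\gamma_j\norm g^2\leq\lambda_0\ell_B(x_j)$, convexity gives $I\leq-(2-\lambda_0)\ell_B(x_j)+2\ell_B(z)$, and we take $\theta:=1-\lambda_0/2$. By \eqref{e:self} and induction,
$\min\{1/(2L),\gamma/\lambda_0\}\leq\gamma_j/\lambda_j\leq\gamma/\lambda_0$ (see \cite[Lemma 1]{OLL}). Hence we may take $\eta_j:=\gamma\lambda_j/\lambda_0$ and $a:=\min\{1,\lambda_0/(2\gamma L)\}$.
\end{proof}

Fix an ordering of $\cB$. Set $\xi_j:=1$ if $B_j$ is the first batch $B$ in this ordering for which $\ell_B(x_j)=h(x_j)$, and $\xi_j:=0$ otherwise. Then
\begin{equation}
 \ell_{B_j}(x_j)\geq\xi_jh(x_j).\label{e:xi}
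\end{equation}
The next result concerns a single realization of the batches.

\begin{proposition}\label{p:path}
Suppose that \ref{S1} or \ref{S2} holds. Let $k\in\N$, and let $Q\geq1$ satisfy
\begin{equation}
 (\forall s\in\{0,\dots,k\})\quad\sum_{j=s}^{k-1}\gamma_j\leq Q\Big(\gamma+\sum_{j=s}^{k-1}\gamma_j\xi_j\Big).\label{e:Q}
\end{equation}
Set $m:=3\cdot9^d+1$ and $\Lambda:=\max\{4,\,32\gamma L,\,2Q/\theta^2\}$. Then $h(x_k)\leq\Lambda^mD$.
\end{proposition}

\begin{proof}
Suppose to the contrary that $H:=h(x_k)>\Lambda^mD$. For $i=1,\dots,m$, define the level $H_i:=\Lambda^{i-m-1}H$, so that
\begin{equation*}
 D<H_1<\dots<H_m=H/\Lambda\leq H/4.
\end{equation*}
Let $t_i$ be the largest $j\leq k$ with $h(x_j)\leq H_i$. Then $0\leq t_1\leq\dots\leq t_m<k$. Set
\begin{equation*}
 y_i:=x_{t_i}-x_k\quad\text{and}\quad T_i:=\sum_{j=t_i}^{k-1}\gamma_j.
\end{equation*}
By \eqref{e:h}, we have $H\leq2H_i+L\norm{y_i}^2$, and so
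\begin{equation}
 \norm{y_i}^2\geq\frac H{2L}>0.\label{e:far}
\end{equation}

Let $i<n$. For $t_n<j\leq k$, we have $h(x_j)>H_n$. Thus \eqref{e:xi}, \eqref{e:Q}, and $\gamma_{t_n}\leq\gamma$ imply
\begin{equation*}
 \sum_{j=t_n}^{k-1}\gamma_j\ell_{B_j}(x_j)\geq H_n\sum_{j=t_n+1}^{k-1}\gamma_j\xi_j\geq H_n\Big(\frac{T_n}Q-2\gamma\Big).
\end{equation*}
Summing \eqref{e:step} with $z=x_{t_i}$ over $t_n\leq j<k$, we obtain
\begin{equation*}
 \norm{y_i}^2\leq\norm{y_n-y_i}^2-\frac{2\theta}QH_nT_n+4\theta\gamma H_n+\frac2\theta H_iT_n.
\end{equation*}
Since $\Lambda H_i\leq H_n\leq H/\Lambda$, the choice of $\Lambda$ gives $2\theta H_n/Q\geq4H_i/\theta$ and $4\theta\gamma H_n\leq H/(8L)$. Hence
\begin{equation}
 \norm{y_i}^2+\frac2\theta H_iT_n\leq\norm{y_n-y_i}^2+\frac H{8L}.\label{e:key}
\end{equation}

By \eqref{e:far}, $H/(8L)\leq\frac14\norm{y_i}\norm{y_n}$. Dropping the second term on the left of \eqref{e:key} and expanding the square therefore yields \eqref{e:g1}.

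By \eqref{e:far} again, $H/(8L)\leq\norm{y_i}^2$, so \eqref{e:key} also shows that $\frac2\theta H_iT_n\leq\norm{y_n-y_i}^2$. For $r>n$, we sum \eqref{e:step} with $z=x_{t_i}$ over $t_n\leq j<t_r$ and get
\begin{equation*}
 \norm{y_r-y_i}^2\leq\norm{y_n-y_i}^2+\frac2\theta H_iT_n\leq2\norm{y_n-y_i}^2.
\end{equation*}
This is \eqref{e:g2}. Lemma~\ref{l:geom} now gives $m\leq3\cdot9^d$, a contradiction.
\end{proof}

\begin{theorem}\label{t:loss}
Suppose that \ref{S1} or \ref{S2} holds, and let $p\in[1,\infty)$. Then
\begin{equation*}
 \sup_{k\in\N}\norm{h(x_k)}_p\leq CD,
\end{equation*}
where $C$ depends only on $p$, $d$, $N$, $b$, $\gamma L$, and, under \ref{S2}, on $\lambda_0$.
\end{theorem}

\begin{proof}
Set $\beta:=1/|\cB|$. Since $B_j$ is uniform and independent of the past, the $\xi_j$ are independent Bernoulli variables with mean $\beta$. For $c\in[0,1]$, we have $1-e^{-c}\geq c/2$, and thus
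\begin{equation*}
 \E e^{c(\beta/2-\xi_j)}=e^{c\beta/2}\big(1-\beta(1-e^{-c})\big)\leq1.
\end{equation*}
Define
\begin{equation*}
 M_k:=\max_{0\leq s\leq k}\sum_{j=s}^{k-1}\frac{\eta_j}\gamma\Big(\frac\beta2-\xi_j\Big)\geq0.
\end{equation*}
As $s$ decreases from $k$ to $0$, the exponentials of these sums form a positive supermartingale that starts at $1$. The maximal inequality gives
\begin{equation}
 (\forall t\geq0)\quad\PP(M_k>t)\leq e^{-t}.\label{e:M}
\end{equation}
Moreover, for $0\leq s\leq k$,
\begin{equation*}
 \sum_{j=s}^{k-1}\gamma_j\leq\sum_{j=s}^{k-1}\eta_j\leq\frac2\beta\Big(\gamma M_k+\frac1a\sum_{j=s}^{k-1}\gamma_j\xi_j\Big).
\end{equation*}
Hence \eqref{e:Q} holds with $Q:=2(1+M_k)/(a\beta)$. By Proposition~\ref{p:path},
\begin{equation}
 h(x_k)\leq C_1D(1+M_k)^m,\label{e:hM}
\end{equation}
where $C_1:=\max\{32\gamma L,\,4/(a\beta\theta^2)\}^m$. The conclusion follows from \eqref{e:M} and \eqref{e:hM}.
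\end{proof}

\subsection{The fourth-root law}\label{s:law}

\begin{theorem}[main result]\label{t:main}
Suppose that \ref{S1} holds, and let $p\in[1,\infty)$. There is a constant $C$, depending only on $p$, $d$, $N$, $b$, and $\gamma L$, with the following properties.
\begin{enumerate}[\rm(i)]
 \item For every $k\in\N$,
 \begin{equation*}
  \Var(x_k)\leq CD\sqrt{\Gamma_k}\quad\text{and}\quad\big(\E\norm{x_k-\E x_k}^p\big)^{1/p}\leq C\sqrt D\,\Gamma_k^{1/4}.
 \end{equation*}
 \item If $\gamma_k=\gamma$ for all $k\in\N$, then, almost surely,
 \begin{equation*}
  \limsup_{k\to\infty}\frac{\norm{x_k-\E x_k}}{(k\ln k)^{1/4}}\leq C\sqrt{\gamma D}.
 \end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
If $D=0$, then the sequence is constant by \eqref{e:self}. So assume that $D>0$ and $k\geq1$.

(i): Minkowski's inequality and Theorem~\ref{t:loss} give
\begin{equation*}
 \E W_k\leq\norm{W_k}_p\leq\sum_{j=0}^{k-1}\gamma_j^2\norm{h(x_j)}_{2p}^2\leq C_2D^2\Gamma_k=:\bar w,
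\end{equation*}
where $C_2$ depends only on the listed parameters. The variance bound now follows from Proposition~\ref{p:conc}(ii). Next, let $u$ be a unit vector and set $Z:=\innp{u,x_k-\E x_k}$. For $s\geq1$, apply Proposition~\ref{p:conc}(i) to $\pm u$ with $t=s\bar w^{1/4}$ and $w=s^2\bar w$. Together with Markov's inequality, this yields
\begin{equation*}
 \PP\big(|Z|\geq s\bar w^{1/4}\big)\leq2e^{-s^2/128}+\PP(W_k>s^2\bar w)\leq2e^{-s^2/128}+s^{-2p}.
\end{equation*}
Integrating against $ps^{p-1}\,ds$, we see that $\norm Z_p/\bar w^{1/4}$ is bounded by a constant depending only on $p$. It remains to sum over an orthonormal basis.

(ii): Extend $(\xi_j)_{j\in\N}$ to an independent Bernoulli sequence indexed by $\mathbb{Z}$, and set
\begin{equation*}
 \widetilde M_k:=\sup_{-\infty<s\leq k}\sum_{j=s}^{k-1}\Big(\frac\beta2-\xi_j\Big)\geq M_k.
\end{equation*}
This sequence is stationary and ergodic, and it also satisfies \eqref{e:M}. Set
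\begin{equation*}
 w_k:=2C_1^2\gamma^2D^2k\,\E\big[(1+\widetilde M_0)^{2m}\big].
\end{equation*}
By \eqref{e:hM}, $\E W_k\leq w_k$. By \eqref{e:hM} and Birkhoff's ergodic theorem, almost surely $W_k\leq w_k$ for all large $k$. With $w=w_k$ and $t=(256w_k\ln k)^{1/4}$, the bound in Proposition~\ref{p:conc}(i) equals $k^{-2}$. We conclude by the Borel--Cantelli lemma, applied to the vectors of an orthonormal basis and to their negatives.
\end{proof}

The constant in Theorem~\ref{t:main} grows very quickly with $d$, because of the covering argument in Lemma~\ref{l:geom}. For small stepsizes, that argument can be avoided.

\begin{proposition}\label{p:small}
Suppose that the stepsizes are deterministic and nonincreasing, with $\gamma_0\leq\frac1{8L}\sqrt{b/N}$. Set $\Delta:=f(x_0)-\frac1N\sum_{i=1}^N\inf f_i$. Then
\begin{equation*}
 (\forall k\in\N)\quad\Var(x_k)\leq94\,\frac Nb\,\Delta\sqrt{d\,\Gamma_k}.
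\end{equation*}
\end{proposition}

\begin{proof}
The iterates do not depend on the lower bounds, so we may take $\underline{\mu_B}:=\frac1b\sum_{i\in B}\inf f_i$. Let $\ell:=f-\frac1N\sum_i\inf f_i$. Then $\ell$ is the average of the $\ell_B$, and $h\leq\frac Nb\ell$. From \eqref{e:self} and \eqref{e:root},
\begin{equation}
 \ell(x_{j+1})\leq\big(1+\gamma_jL\sqrt{N/b}\big)^2\ell(x_j)\leq2\ell(x_j).\label{e:double}
\end{equation}
For $s\geq\Delta$, let $K_s:=\{x\in X\mid\ell(x)\leq s\}$. This set is closed and convex, and it contains $x_0$. Define
\begin{equation*}
 \Phi(x):=\int_\Delta^\infty\dist^2(x,K_s)\,ds.
\end{equation*}
The integrand vanishes for $s\geq\ell(x)$. Thus $\Phi$ is finite and nonnegative, and $\Phi(x_0)=0$.

If $z$ is the projection of $x_j$ onto $K_s$, then $\innp{\nabla\ell(x_j),x_j-z}\geq(\ell(x_j)-s)_+$. Let $\E_j$ denote expectation given $B_0,\dots,B_{j-1}$. Expanding $\norm{x_{j+1}-z}^2$ and using \eqref{e:self}, we get
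\begin{equation*}
 \E_j\dist^2(x_{j+1},K_s)\leq\dist^2(x_j,K_s)-2\gamma_j(\ell(x_j)-s)_++2L\gamma_j^2\ell(x_j)\one_{\{s<2\ell(x_j)\}}.
\end{equation*}
The indicator is justified by \eqref{e:double}: both distances vanish when $s\geq2\ell(x_j)$. We integrate over $s$, and we use $4L\gamma_j\leq\frac12$ as well as $(t-\Delta)_+^2\geq\frac34t^2-3\Delta^2$ for $t\geq0$. This gives
\begin{equation*}
 \E_j\Phi(x_{j+1})-\Phi(x_j)\leq-\gamma_j(\ell(x_j)-\Delta)_+^2+4L\gamma_j^2\ell(x_j)^2\leq-\frac{\gamma_j}4\big(\ell(x_j)^2-12\Delta^2\big).
\end{equation*}
Hence $\sum_{j<k}\gamma_j\big(\E[\ell(x_j)^2]-12\Delta^2\big)\leq0$ for every $k$. Since the stepsizes are positive and nonincreasing, summation by parts gives the same inequality with $\gamma_j^2$ in place of $\gamma_j$. Therefore $\E W_k\leq12(N/b)^2\Delta^2\Gamma_k$. Now apply Proposition~\ref{p:conc}(ii), noting that $27\sqrt{12}<94$.
\end{proof}

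\begin{corollary}\label{c:proj}
Let $K_1,\dots,K_N$ be nonempty closed convex subsets of $X$, with projectors $P_1,\dots,P_N$, and let $\gamma\in(0,2)$. Let $x_{k+1}:=(1-\gamma)x_k+\gamma P_{i_k}x_k$, where the $i_k$ are independent and uniform on $\{1,\dots,N\}$. Then $\Var(x_k)=O(\sqrt k)$, and $\sup_k\norm{\dist(x_k,K_i)}_p<\infty$ for all $i$ and all $p\in[1,\infty)$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{t:loss} and~\ref{t:main} with $f_i:=\frac12\dist^2(\cdot,K_i)$ and $L=b=1$.
\end{proof}

\subsection{Sharpness}\label{s:sharp}
In this section, $b=1$, $x_0=0$, and all lower bounds are $0$. We use the function
\begin{equation*}
 \psi(t):=\begin{cases}0,&t\leq0,\\ t^2/2,&0\leq t\leq1,\\ t-1/2,&t\geq1,\end{cases}
\end{equation*}
which is convex, $1$-smooth, and nonnegative, with $0\leq\psi'\leq1$. We first show that Proposition~\ref{p:conc}(ii) is sharp up to an absolute constant in every dimension.

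\begin{proposition}\label{p:sharp}
Fix $k\geq1$ and deterministic stepsizes with $\gamma_j\leq\sigma:=\sqrt{\Gamma_k/d}$ for all $j<k$. (This holds if $d=1$, or if the stepsize is constant and $k\geq d$.) Set $R:=2\sqrt\sigma$, and consider on $X=\R^d$ the $N=2d$ functions
\begin{equation*}
 f_{i,\pm}(x):=\psi\big(2\pm x^{(i)}/R\big),\qquad i=1,\dots,d.
\end{equation*}
Then $D=3/2$, the functions are $L$-smooth with $\gamma_jL\leq1/4$ for $j<k$, and
\begin{equation*}
 \Var(x_k)\geq\frac{\sqrt{d\,\Gamma_k}}{256}\geq\frac{\sqrt{d\,\E W_k}}{1024}.
\end{equation*}
\end{proposition}

\begin{proof}
We have $D=\psi(2)=3/2$, and we may take $L=1/R^2=1/(4\sigma)$. Each of the first $k$ steps changes one coordinate by at most $\sigma/R=R/4$. It cannot increase the modulus of a coordinate whose modulus is at least $2R$. Thus $|x_j^{(i)}|\leq9R/4$ and $h(x_j)\leq4$ for $j\leq k$. Hence $W_k\leq16\Gamma_k$, which gives the second inequality.

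Fix $i$. Set $\zeta_j:=\mp\gamma_j$ if $f_{i,\pm}$ is sampled at step $j$, and $\zeta_j:=0$ otherwise. Then $\sum_{j<k}\E\zeta_j^2=\sigma^2$. As long as $|x_j^{(i)}|\leq R$, we have $x_{j+1}^{(i)}=x_j^{(i)}+\zeta_j/R$. Since $4\sigma/R=R$, Lemma~\ref{l:walk} shows that $|x_k^{(i)}|\geq\sigma/(2R)$ with probability at least $1/16$. By symmetry, $\E x_k=0$. Therefore $\Var(x_k)\geq d\sigma^2/(64R^2)=d\sigma/256$.
\end{proof}

The functions in Proposition~\ref{p:sharp} depend on the horizon $k$. To obtain a single problem, we add a coordinate that escapes to infinity and carries the iterates through wider and wider copies of this example.

\begin{theorem}\label{t:sharp}
Let $(\gamma_k)_{k\in\N}$ be a deterministic sequence in $(0,1]$ with $\Gamma_k\to\infty$, and let $\varepsilon_k\to0$. Then there exist two convex, $1$-smooth, nonnegative functions $f_+,f_-:\R^2\to\R$ such that $D\leq1$ and
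\begin{equation*}
 \Var(x_k)\geq\varepsilon_k\sqrt{\Gamma_k}\quad\text{for infinitely many }k.
\end{equation*}
\end{theorem}

The condition $\gamma_k\leq1$ is only a normalization: any bounded schedule reduces to it after rescaling the functions.

\begin{proof}
\emph{Step 1: The functions.} Let $\phi(u):=1/(4(1+u))$ for $u\geq0$ and $\phi(u):=(1-u)/4$ for $u<0$. Then $\phi$ is convex, positive, and $\frac12$-smooth. Set $\delta_n:=2^{-n-2}$ and
\begin{equation*}
 f_\pm(u,v):=\phi(u)+\sum_{n=1}^\infty\delta_n\psi\Big(3-\frac u{k_n}\pm\frac v{R_n}\Big),
\end{equation*}
where $k_n\geq1$ and $R_n\geq1$ will be chosen in Step 2. The conclusions of the present step hold for every such choice.

The series and its termwise gradient converge locally uniformly, and the $n$th term is $2\delta_n$-smooth. Since $\sum_n\delta_n=1/4$, the functions $f_\pm$ are convex, $1$-smooth, and nonnegative, with $D=7/8$. Write $x_j=(u_j,v_j)$. For $u\geq0$, we have $1/(4(1+u)^2)\leq-\partial_uf_\pm(u,v)\leq1/2$. It follows that $0\leq u_j\leq j$ and $(1+u_{j+1})^3\geq(1+u_j)^3+\frac34\gamma_j$. Since $\gamma_j\geq\gamma_j^2$, every run satisfies
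\begin{equation}
 \tfrac12\Gamma_j^{1/3}-1\leq u_j\leq j.\label{e:u}
\end{equation}
By symmetry, $\E v_j=0$. Hence Theorem~\ref{t:main} provides an absolute constant $C_0$ such that
\begin{equation}
 \E v_j^2\leq\Var(x_j)\leq C_0\sqrt{\Gamma_j}.\label{e:v}
\end{equation}

\emph{Step 2: The parameters.} Set $k_0:=1$, and suppose that $k_{n-1}$ has been chosen. For a large integer $k_n>k_{n-1}$, let $j_n$ be the first index with $\Gamma_{j_n}\geq\Gamma_{k_n}^{4/5}$, and set
\begin{equation*}
 \sigma_n:=\sqrt{\Gamma_{k_n}-\Gamma_{j_n}}\quad\text{and}\quad R_n:=4\sqrt{\delta_n\sigma_n}.
\end{equation*}
As $k_n\to\infty$ with $n$ fixed, we have $\Gamma_{j_n}\sim\Gamma_{k_n}^{4/5}$, $\sigma_n\sim\Gamma_{k_n}^{1/2}$, and $R_n\sim4\sqrt{\delta_n}\,\Gamma_{k_n}^{1/4}$. Because $\frac12>\frac25$ and $\frac4{15}>\frac14$, we can fix $k_n$ so large that
\begin{gather}
 \varepsilon_{k_n}\leq2^{-15}\delta_n,\qquad\sigma_n\geq\max\big\{1,\tfrac12\sqrt{\Gamma_{k_n}}\big\},\qquad R_n\geq\max\{64,k_{n-1}\},\label{e:c1}\\
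 R_n^2\geq8C_0\sqrt{\Gamma_{j_n}},\qquad\tfrac12\Gamma_{j_n}^{1/3}-1\geq k_{n-1}(3+R_n).\label{e:c2}
\end{gather}

\emph{Step 3: Comparison with a random walk.} Suppose that $j_n\leq j<k_n$ and $|v_j|\leq R_n$, and consider the terms of the series at $x_j$.
\begin{itemize}[nosep]
 \item For $i<n$, the argument of $\psi$ in the $i$th term is at most $3-(3+R_n)+R_n=0$, by \eqref{e:u} and \eqref{e:c2}. These terms have zero gradient.
 \item The argument in the $n$th term is at least $3-1-1=1$, so $\psi'=1$ there.
 \item For $i>n$, we have $R_i\geq k_n$ by \eqref{e:c1}. Together, these terms contribute at most $1/k_n$ in modulus to $\partial_vf_\pm$.
\end{itemize}
Set $\zeta_j:=\mp\gamma_j$ if $f_\pm$ is sampled at step $j$. We have shown that
\begin{equation}
 j_n\leq j<k_n\ \text{ and }\ |v_j|\leq R_n\quad\Rightarrow\quad\Big|v_{j+1}-v_j-\frac{\delta_n}{R_n}\zeta_j\Big|\leq\frac1{k_n}.\label{e:walk}
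\end{equation}

\emph{Step 4: Conclusion.} Let $S_j:=\sum_{i=j_n}^{j-1}\zeta_i$, and consider the event on which
\begin{equation*}
 |v_{j_n}|\leq\tfrac12R_n,\qquad\max_{j_n\leq j\leq k_n}|S_j|\leq4\sigma_n,\qquad|S_{k_n}|\geq\tfrac12\sigma_n,\qquad v_{j_n}S_{k_n}\geq0.
\end{equation*}
The first condition has probability at least $1/2$, by \eqref{e:v}, \eqref{e:c2}, and Chebyshev's inequality. The walk $(S_j)$ is symmetric and independent of $v_{j_n}$, and $|\zeta_j|\leq1\leq\sigma_n$. By Lemma~\ref{l:walk}, the event has probability at least $\frac12\cdot\frac1{16}\cdot\frac12=\frac1{64}$.

Note that $\delta_n\sigma_n/R_n=R_n/16$. On the event above, \eqref{e:walk} and induction give, for $j_n\leq j\leq k_n$,
\begin{equation*}
 \Big|v_j-v_{j_n}-\frac{\delta_n}{R_n}S_j\Big|\leq\frac{j-j_n}{k_n}\leq1\quad\text{and}\quad|v_j|\leq\frac{R_n}2+\frac{R_n}4+1\leq R_n.
\end{equation*}
Since $v_{j_n}S_{k_n}\geq0$, it follows that $|v_{k_n}|\geq R_n/32-1\geq R_n/64$. Using \eqref{e:c1}, we conclude that
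\begin{equation*}
 \Var(x_{k_n})\geq\E v_{k_n}^2\geq\frac{R_n^2}{64^3}=2^{-14}\delta_n\sigma_n\geq\varepsilon_{k_n}\sqrt{\Gamma_{k_n}}.\qedhere
\end{equation*}
\end{proof}

\subsection{Limiting cases}\label{s:disc}
We close with three examples in which $X=\R$, $N=2$, and $b=1$. Each of them violates one hypothesis of Theorem~\ref{t:main}.

First, it is not enough that $f$ itself is bounded below. If $f_\pm(x):=\pm x$, then $f=0$, the iterates form a random walk, and $\Var(x_k)=\Gamma_k$.

Second, the stepsize $2/L$ must be excluded. If $f_\pm(x):=\frac12(x\pm1)^2$ and $\gamma_k=2$ for all $k$, then $x_{k+1}=-x_k\mp2$, and $\Var(x_k)=4k=\Gamma_k$.

Third, Theorem~\ref{t:main} fails under \ref{S2}, because \eqref{DecSPS} can remember its first batch forever. Let $f_1(x):=1/x$ for $x\geq1$ and $f_1(x):=2-x$ for $x<1$, and let $f_2:=2f_1$. Take both lower bounds equal to $0$, $x_0=\gamma_{-1}=1$, and $\lambda_k=1/\sqrt{k+1}$. Let $i_k\in\{1,2\}$ be the index sampled at step $k$. For $x\geq1$, we have $f_i(x)/f_i'(x)^2=x^3/i$. Hence $\gamma_0=1/i_0$ and $x_1=2$. The iterates increase, so $\gamma_k=\lambda_k/i_0$ for all $k$, and
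\begin{equation*}
 x_{k+1}^3-x_k^3=3\lambda_ki_k/i_0+O(\lambda_k^2).
\end{equation*}
Thus $x_k/k^{1/6}$ is uniformly bounded. By the strong law of large numbers and summation by parts, it converges almost surely to $(9/i_0)^{1/3}$. Consequently, $\Var(x_k)$ has order $k^{1/3}$, although $\Gamma_k\leq1+\ln k$.

Two questions remain open. Theorem~\ref{t:sharp} rules out every prescribed improvement of the order $\sqrt{\Gamma_k}$, but we do not know whether $\Var(x_k)=o(\sqrt{\Gamma_k})$ for each fixed problem when $\Gamma_k\to\infty$. Nor do we know whether the order $\sqrt k$ in Corollary~\ref{c:proj} is optimal for projections.

\end{document}
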